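# Sigma Flows with a Filtered Beltrami Metric Recover Planar Labelings at the Minimax Rate up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a sigma flow can recover a labeling of the flat two-torus from a noisy input. We use the member $\alpha=1$ of the family introduced by Cassel, Boll, Petra, Albers and Schnörr. Its domain metric is an explicit Beltrami metric, built from the Fisher–Rao pullback of the current state after two isotropic filters. The filter scale shrinks near vertices detected in the input.

Assume that the edges are of class $C^s$ for some $s>1$, that there are boundedly many corners and junctions, all nondegenerate, and that the noise-free input favors the true label by a fixed margin. At a known noise level $\varepsilon\to0$, the expected mislabeled area is then $O(\varepsilon^{2s/(s+1)}\log^{26}(1/\varepsilon))$. For polygonal labelings it is $O(\varepsilon^{2}\log^{26}(1/\varepsilon))$. Up to the logarithm, these are the minimax rates in white noise. The upper bounds also cover random samples with bounded label noise.

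With any metric that does not depend on the data, the $\alpha=1$ flow has worst-case error at least of order $\varepsilon/\sqrt{\log(1/\varepsilon)}$ in white noise.

## 1 Introduction

### 1.1 Overview, Motivation

Nonlinear diffusion is a standard way to remove noise while keeping edges. This paper studies how well it can do so, by connecting three subjects.

1. *Sigma flows* [CBP+24] evolve a field of label probabilities by a geometric diffusion whose domain metric depends on the state. In the experiments of that paper, a small network that predicts the metric restores heavily corrupted Voronoi labelings. Its closing section asks how rich the parametrization of the metric must be in order to handle whole classes of images.
2. The *Beltrami framework* [SKM98] proposes a canonical metric, the one induced on the graph of the image.
3. *Minimax theory* [KT93] provides a benchmark. In white noise of level $\varepsilon$, a region with $C^s$ boundary can be estimated with error $\varepsilon^{2s/(s+1)}$ in area, and no better. Arias-Castro and Donoho [ACD09] single out the analysis of nonlinear PDE methods by such criteria as a challenge.

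We answer the question in (1) for piecewise smooth labelings, using the benchmark (3). A filtered version of the metric (2) suffices, for every order of smoothness. Once the noise level and the filter order are fixed, only one scalar remains to be tuned.

The mechanism can be described informally, ignoring logarithms. Suppose that the flow has averaged along an edge over a length $l$.

- An isotropic filter of width $\sigma=\varepsilon^2/l$ now suppresses the noise and locates the edge to within $\sigma$.
- A second isotropic filter, of width $\rho$, converts this into a direction with error $\sigma/\rho$.
- Diffusing over another length $l$ in that direction blurs the edge by $l\sigma/\rho=\varepsilon^2/\rho$.

The blur does not depend on $l$. The flow can therefore improve its own metric until $l$ reaches $\rho$, and the choice $\rho=\varepsilon^{2/(s+1)}$ gives the minimax rate. The main obstacle to a proof is that the metric depends on the noise which it is supposed to average.

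### 1.2 Related Work

#### 1.2.1 PDE-Based Image Analysis

Computing the diffusivity from a smoothed state goes back to [CLMC92], and its anisotropic form is developed in [Wei98]. That theory concerns well-posedness and scale-space properties. Risk bounds for total variation regularization are proved in [HR16]; they are minimax up to logarithms for Lipschitz boundaries. We know of no published nonlinear diffusion equation that attains the minimax exponent for every $s>1$.

#### 1.2.2 Statistical Boundary Estimation

The rates themselves are classical [KT93]. Wedgelets [Don99] and curvelets [CD02] nearly attain them for second-order smoothness, and bandlets [DLM11] do so for higher orders. These methods use dictionaries whose number of orientations grows polynomially as the noise decreases.

The closest work to ours is the following.

- The two-scale median filter of [ACD09] combines a fine and a coarse filter. Our two filters follow this idea.
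- Anisotropic nonlocal means [MNB11] is nearly minimax for $C^2$ edges, given an oracle for the direction or a search over polynomially many directions. That paper also quantifies the loss caused by an inaccurate direction.
- Alternating between estimating a direction and stretching a window along it is the structural adaptation principle of [HJS01]. Here a PDE carries out this alternation on its own state, so that any blur it creates is irreversible.

The pointwise Fourier estimate in Lemma 4.1 is a technique familiar from [LJS97].

#### 1.2.3 Machine Learning

Optimal boundary rates are known for empirical risk minimizers over networks of growing width [KO26]. Trained convolutional denoisers have been observed to reach the optimal exponents on geometric images [KGSM24]. Our result gives an explicit mechanism for the labeling problem. It makes no claim about what trained networks compute.

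### 1.3 Contribution and Organization

We work on the flat two-torus with $\alpha=1$ and any fixed number of labels. Labelings have nondegenerate vertices (Definition 2.1), and inputs have a fixed margin and a known noise level (Definition 2.2). With $L=\log(1/\varepsilon)$, we prove the following bounds on the worst-case expected mislabeled area. The two lower bounds refer to white noise.

| Edges | Flow of Definition 3.2 | Any estimator | $\alpha=1$ flow with a data-independent metric |
|---|---|---|---|
| $C^s$, $s>1$ | $\lesssim L^{26}\varepsilon^{2s/(s+1)}$ | $\gtrsim\varepsilon^{2s/(s+1)}$ | $\gtrsim\varepsilon/\sqrt L$ |
| polygonal | $\lesssim L^{26}\varepsilon^{2}$ | $\gtrsim\varepsilon^{2}$ | $\gtrsim\varepsilon/\sqrt L$ |

The results are asymptotic and concern the continuous PDE. The powers of $L$ are not optimized, and our parameter choices are not meant for practical image sizes.

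- **Section 2** introduces the flow, the labelings and the noise.
- **Section 3** defines the metric.
- **Section 4** proves the main result, Theorem 4.6.
- **Section 5** selects the scale from the data and proves the lower bounds.
- **Section 6** concludes, and **Appendix A** lists the main symbols.

## 2 Sigma Flows, Labelings and Noise

### 2.1 Basic Notation

Let $M=\mathbb R^2/\mathbb Z^2$ with flat metric $\delta$, and let $|E|$ denote area. The labels are $[c]=\{1,\dots,c\}$ with $c\ge2$, and $e_i\in\mathbb R^c$ are the unit vectors. Label components carry superscripts. Greek indices $\mu,\nu$ refer to the two spatial coordinates.

We write $\mathrm{sm}$ for the softmax map and $\mathfrak g=\sum_i(\mathrm dp^i)^2/p^i$ for the Fisher–Rao metric. For $R=\mathrm{sm}(\lambda\phi)$, direct differentiation gives

$$R^*\mathfrak g=\lambda^2\sum_{i<j}R^iR^j(\mathrm d\phi^i-\mathrm d\phi^j)^2. \tag{2.1}$$

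Filters are rescaled by $G_r(x)=r^{-2}G(x/r)$. We use the norms

$$\|f\|_{k,r}=\max_{j\le k}r^j\sup|\nabla^jf|.$$

Throughout, $L=\log(1/\varepsilon)$. Constants $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $c$, the class parameters $s,A$, the two fixed filters and the order of any derivative involved. The noise level $\varepsilon$ is assumed small in terms of $c,s,A$ and the filters.

### 2.2 The Sigma Flow for $\alpha=1$

In the tangent space parametrization of [CBP+24, Section 4.6], the entropic sigma flow with $\alpha=1$ and mass $m$ reads $\partial_tv=\Delta_{h_t}v+m^2v$, with state $\mathfrak S_t=\mathrm{sm}(v_t)$. Equivalently,

$$\mathfrak S_t=\mathrm{sm}(e^{m^2t}u_t),\qquad \partial_tu=\Delta_{h_t}u,\qquad t\in[0,1]. \tag{2.2}$$

Here $\Delta_h$ is the Laplace–Beltrami operator, applied componentwise. The input is $u_0$. The output is the labeling

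$$\widehat{\mathfrak L}(x)=\arg\max_i\mathfrak S_1^i(x)=\arg\max_iu_1^i(x),$$

with ties broken by the smallest index. Its *risk* for a true labeling $\mathfrak L$ is $\mathbb E\,|\{\widehat{\mathfrak L}\ne\mathfrak L\}|$.

### 2.3 Labelings and Inputs

A labeling of a disc is *elementary* if it is constant on each side of some straight line.

**Definition 2.1 (piecewise smooth labelings).** Let $s>1$ and $A\ge4$. A Borel map $\mathfrak L:M\to[c]$ belongs to $\mathcal L_s(A)$ if there are a closed *edge set* $\Sigma$ and a *vertex set* $V\subset\Sigma$ of at most $A$ points with the following properties. We put $d_\Sigma=\operatorname{dist}(\cdot,\Sigma)$ and $d_V=\min\{1,\operatorname{dist}(\cdot,V)\}$.

1. $\mathfrak L$ is locally constant on $M\setminus\Sigma$.
2. For $z\in\Sigma\setminus V$, there are Cartesian coordinates centered at $z$ in which $\Sigma\cap B(z,d_V(z)/A)$ is the graph of a function $f$. This function satisfies $f(0)=f'(0)=0$ and $\|f\|_{C^s}\le A$, and its graph separates two distinct labels.
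3. For $z\in V$ and $r\le1/A$, the labeling differs from every elementary labeling on a subset of $B(z,r)$ of area at least $r^2/A$.

Here $C^s$ means that the derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s+1-\lceil s\rceil$. The *polygonal* class $\mathcal L_\infty(A)$ is obtained by requiring $f=0$.

Condition 3 is the nondegeneracy of vertices. It admits corners and junctions and excludes, for example, a mere jump in curvature. Every labeling of the cells of a finite Voronoi diagram belongs to some $\mathcal L_\infty(A)$. For $s=\infty$ we read $2/(s+1)=0$ and $2s/(s+1)=2$.

Each set $\Sigma\cap\{2^{-k-1}<d_V\le2^{-k}\}$ is covered by boundedly many of the balls in condition 2, even after halving their radii. Summing the contributions of these graphs gives

$$|B(x,r)\cap\{d_\Sigma\le w\}|\lesssim wr\qquad(x\in M,\ 0<r\le1,\ w>0). \tag{2.3}$$

The *margin* of $p\in\mathbb R^c$ at $x$ is

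$$\operatorname{mar}(p,x)=p^{\mathfrak L(x)}-\max_{j\ne\mathfrak L(x)}p^j.$$

**Definition 2.2 (admissible input).** An input $u_0=F+N$ is *admissible at noise level $\varepsilon$* if $F,N:M\to\mathbb R^c$ are smooth and the following hold.

1. $F$ is deterministic, $|F|\le A$, and $\operatorname{mar}(F(x),x)\ge1/A$ whenever $d_\Sigma(x)>\varepsilon^2$.
2. $N$ is random. For every fixed Borel set $E$, each of the events

$$\|N\|_\infty>\varepsilon^{-5},\qquad \Big|\int_EN\Big|>\varepsilon L\big(|E|^{1/2}+\varepsilon L\big) \tag{2.4}$$

has probability at most $Ae^{-L^2/A}$.

Apart from its size and margin, $F$ is arbitrary. In particular, it may be textured within each region.

**Remark 2.3 (examples).** Let $G$ be the mollifier of Section 3.1. The following inputs are admissible for large $A$ and small $\varepsilon$.

*White noise.* Take $u_0=G_{\varepsilon^2}*(e_{\mathfrak L}+\varepsilon\dot W)$, where $\dot W$ has independent white noise components. Each component of $\int_EN$ is centered Gaussian with variance at most $\varepsilon^2|E|$. The bound on $\|N\|_\infty$ follows from Gaussian concentration.

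*Noisy samples.* Let $(X_a,Y_a)$, $a\le n=\varepsilon^{-2}$, be independent and identically distributed. Suppose that the density of $X_a$ is bounded above and below, and that the conditional law of $Y_a$ given $X_a=x$ has margin bounded below off $\Sigma$. Take

$$u_0=G_{\varepsilon^2}*\frac1n\sum_ae_{Y_a}\delta_{X_a},\qquad F=\mathbb Eu_0.$$

Then $\|N\|_\infty\lesssim\varepsilon^{-4}$, and Bernstein's inequality gives the second bound in (2.4).

## 3 The Filtered Beltrami Metric

### 3.1 Filters

Fix a radial probability density $G\in C_c^\infty(B(0,1))$ with $G(0)>0$. Fix also a filter order $\bar s>1$.

**Lemma 3.1 (higher-order filter).** *There is a radial $K\in C_c^\infty(B(0,1))$ such that*

$$\int K=1,\qquad\int K(x)|x|^j\,dx=0\quad\text{for all integers }1\le j<\bar s-1, \tag{3.1}$$

*and such that $P(\theta)=\int K(x)\operatorname{sgn}(\theta-x_2)\,dx$ satisfies $P'(0)>0$ and $P(\theta)>0$ for $\theta>0$.*

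*Proof.* Choose radial functions $K^{(j)}\in C_c^\infty(B(0,1))$ with $\int K^{(j)}|x|^l=\delta_{jl}$ for $0\le l<\bar s-1$. For small $a>0$, put

$$K=G_a-\sum_{1\le j<\bar s-1}\Big(\int G_a|x|^j\Big)K^{(j)}.$$

Then (3.1) holds. The contribution of $G_a$ to $P(\theta)$ is $\gtrsim\min\{\theta,1\}$, uniformly in $a$. The contribution of the sum is $O(a\min\{\theta,1\})$. ∎

### 3.2 Definition of the Flow

Set

$$\lambda=L^2,\qquad\bar\varepsilon=L^5\varepsilon,\qquad r_0=L^6\bar\varepsilon.$$

The only free parameter is a length $\rho\in[r_0,1/L]$.

The filter scale must shrink near vertices, so we first locate them roughly. Let $Z$ be a square grid in $M$ with mesh between $r_0/8$ and $r_0/4$. Let $\widehat V$ consist of those $z\in Z$ for which the pilot labeling $\arg\max G_{\bar\varepsilon}*u_0$ differs from every elementary labeling on a subset of $B(z,r_0)$ of area greater than $r_0^2/L$. Define

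$$\varrho(x)=\Big(\rho^{-2}+\sum_{z\in\widehat V}\frac{L^2}{r_0^2+\sum_\mu\sin^2\pi(x_\mu-z_\mu)}\Big)^{-1/2}, \tag{3.2}$$

$$\ell=\frac{\varrho}{L^6},\qquad b=\frac{\bar\varepsilon^2}{\ell},\qquad\sigma_t=\frac{\bar\varepsilon^2}{\sqrt{\bar\varepsilon^2+t\ell^2}}. \tag{3.3}$$

If no vertex is detected, these scales are constant in space.

**Definition 3.2 (filtered Beltrami sigma flow).** This is the flow (2.2) with

$$\begin{aligned}
\bar u_t(x)&=(G_{\sigma_t(x)}*u_t)(x),& Q_t&=\mathrm{sm}(\lambda\bar u_t),\\
\phi_t(x)&=(K_{\varrho(x)}*Q_t)(x),& R_t&=\mathrm{sm}(\lambda\phi_t),
\end{aligned}$$

$$h_t=\ell^{-2}\delta+t\,(L^2\ell/\bar\varepsilon)^4\,R_t^*\mathfrak g. \tag{3.4}$$

Thus the state passes through two convolutions, each followed by a softmax, and the metric is a weighted graph metric of the result. Softmax ignores multiples of $(1,\dots,1)$, so $h_t$ is a function of $\mathfrak S_t$, $t$ and $\varrho$. The feedback is instantaneous.

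By (2.1),

$$h_t=\ell^{-2}\delta+\sum_{i<j}T_{ij},\qquad T_{ij}=t(\varrho/b)^2R^iR^j(\mathrm d\phi^i-\mathrm d\phi^j)^2. \tag{3.5}$$

We also record the following consequences of (3.3), valid for $t\in[0,1]$:

$$\begin{gathered}
\min\{\ell,b\}\le\min\{\bar\varepsilon,b\}\le2\sigma_t,\qquad\sigma_t\le\bar\varepsilon,\qquad\sigma_1\le b,\\
\sqrt t\,\ell\sigma_t\le\bar\varepsilon^2,\qquad\sigma_t^2(\sigma_t^2+t\ell^2)\ge\tfrac34\bar\varepsilon^4.
\end{gathered} \tag{3.6}$$

**Proposition 3.3 (well-posedness).** *For every smooth input, the flow has a unique classical solution on $[0,1]$. It satisfies $\|u_t^i\|_\infty\le\|u_0^i\|_\infty$.*

*Proof.* Given a continuous $w:[0,1]\times M\to\mathbb R^c$, form (3.4) from $w$ in place of $u$. Let $\mathcal Sw$ solve the resulting linear equation with initial value $u_0$.

Since $Q$ is bounded, the metric is uniformly positive definite and its spatial derivatives are bounded independently of $w$. They also depend Lipschitz continuously on $w_t$ in the supremum norm. Hence $\mathcal Sw$ is bounded in $C^2(M)$ independently of $w$. The maximum principle gives

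$$\|(\mathcal Sw-\mathcal Sw')_t\|_\infty\le C(\varepsilon,\rho,u_0)\int_0^t\|(w-w')_\tau\|_\infty\,d\tau.$$

Picard iteration yields a unique fixed point. The stated bound is the maximum principle. ∎

## 4 Recovery of the Labeling

In this section we fix $s\in(1,\bar s]\cup\{\infty\}$, a labeling $\mathfrak L\in\mathcal L_s(A)$, an admissible input, and a scale with

$$r_0\le\rho\le\min\{1/L,\ \varepsilon^{2/(s+1)}\}. \tag{4.1}$$

Four lemmas prepare the proof of Theorem 4.6.

### 4.1 Local Averaging of Noise

The first lemma is deterministic, and its constants do not depend on any regularity of the coefficients in time. It therefore applies to metrics that are correlated with the noise.

**Lemma 4.1 (local averaging).** *Let $t\in[0,1]$ and $r,\sigma>0$, and let $\gamma_1,\gamma_2$ be positive continuous functions on $[0,t]$. Put*

$$D_\mu=\gamma_\mu(\tau)\partial_\mu,\qquad w_\mu^2=\sigma^2+\int_0^t\gamma_\mu^2,\qquad\mathcal B=\prod_{\mu=1}^2[-Lw_\mu,Lw_\mu].$$

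*Assume the following.*

- *(a) $2\mathcal B\subset B(0,r)$ and $w_1w_2\gtrsim\bar\varepsilon^2$.*
- *(b) The operator $\mathcal A_\tau=a^{\mu\nu}D_\mu D_\nu+\beta^\mu D_\mu$ has coefficients in $C([0,t],C^\infty(B(0,2r)))$, with $\|a-I\|_{9,r}+\|\beta\|_{9,r}\lesssim1/L$.*
- *(c) The functions $n$ and $J>0$ are smooth on $B(0,r)$, with $|n|\le\varepsilon^{-6}$ and $\|1/J\|_{2,r}\lesssim1$. For all axis-parallel rectangles $E\subset2\mathcal B$,*
$$\Big|\int_EnJ\Big|\lesssim\varepsilon L(|E|^{1/2}+\varepsilon L).$$
- *(d) $k_0$ is a smooth probability density supported in $B(0,C\sigma)$, with $\|k_0\|_{6,\sigma}\lesssim\sigma^{-2}$.*

*Suppose that $\partial_\tau g=\mathcal A_\tau g$ and $|g|\le\varepsilon^{-6}$ on $\mathcal B\times[0,t]$, and that $g_0\ge1/A+n$ on $\mathcal B$. Then*

$$\int k_0\,g_t\ge1/A-C/L.$$

*Proof.* Multiply $a-I$ and $\beta$ by a cutoff at scale $r$ that equals one on $B(0,r)$ and is supported in $B(0,2r)$. This extends $\mathcal A$ to $\mathbb R^2$ and preserves (b).

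Choose $0\le\chi\le1$ equal to one on $\mathcal B$ and supported in the interior of $2\mathcal B$, with $|\partial_1^i\partial_2^j\chi|\lesssim w_1^{-i}w_2^{-j}$. Let $\tilde g$ be the bounded solution on $\mathbb R^2$ with initial value $\chi n$. Then $|\tilde g|\le\varepsilon^{-6}$.

*Step 1: localization.* With $\zeta_\mu=L/(6w_\mu)$, define

$$\Psi_\mu(y,\tau)=\cosh(\zeta_\mu y_\mu)\exp\Big(\tau+3\zeta_\mu^2\int_0^\tau\gamma_\mu^2\Big).$$

These are supersolutions, because $a^{\mu\mu}\le2$ and $|\beta|\le1$. On $\partial\mathcal B$ we have $\Psi_1+\Psi_2\ge\frac12e^{L^2/6}$. The comparison principle gives

$$g-1/A-\tilde g\ge-6\varepsilon^{-6}e^{-L^2/6}(\Psi_1+\Psi_2)\qquad\text{on }\mathcal B\times[0,t].$$

On the support of $k_0$ we have $\Psi_\mu\le e^{CL+L^2/12}$, so the right side is at least $-1/L$ there. It remains to show that $|\int k_0\tilde g_t|\lesssim1/L$.

*Step 2: the adjoint kernel.* Let $k_\tau$ solve $\partial_\tau k=\mathcal A^*_{t-\tau}k$ with initial value $k_0$. It is a Schwartz function of $y$, uniformly in $\tau$, and

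$$\int k_0\tilde g_t=\int k_t\chi n.$$

Put

$$q_\tau(\xi)=\sum_\mu\gamma_\mu(t-\tau)^2\xi_\mu^2,\qquad\Lambda_\tau(\xi)=1+\sigma^2|\xi|^2+\int_0^\tau q_{\tau'}(\xi)\,d\tau',$$

and let $\mathsf m=\sup_{\tau,\xi}\Lambda_\tau^3|\hat k_\tau|$, which is finite. The Fourier transform satisfies

$$\partial_\tau\hat k=-q\hat k+\mathcal E,\qquad|\mathcal E|\lesssim(1+q)\Big[\big(|\widehat{a-I}|+|\hat\beta|\big)*|\hat k|\Big].$$

By (b),

$$|\widehat{a-I}(\xi')|+|\hat\beta(\xi')|\lesssim L^{-1}r^2(1+r|\xi'|)^{-9}.$$

Since $w_\mu\le r$, we also have $\Lambda_\tau(\xi)\le2\Lambda_\tau(\xi-\xi')(1+r^2|\xi'|^2)$. Together these imply

$$|\mathcal E|\lesssim L^{-1}\mathsf m\,(1+q)\Lambda_\tau^{-3}.$$

For $\tau'\le\tau$ write $\vartheta=\int_{\tau'}^\tau q$, so that $\Lambda_\tau\le(1+\vartheta)\Lambda_{\tau'}$. By (d), $\Lambda_0^3|\hat k_0|\lesssim1$. Duhamel's formula now gives

$$\Lambda_\tau^3|\hat k_\tau|\le C+\frac{C\mathsf m}{L}\int_0^\tau e^{-\vartheta}(1+\vartheta)^3(1+q_{\tau'})\,d\tau'\le C+\frac{C\mathsf m}{L}.$$

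The last step uses $d\vartheta=-q_{\tau'}\,d\tau'$ and $\tau\le1$. Hence $\mathsf m\lesssim1$, which means

$$|\hat k_t(\xi)|\lesssim(1+w_1^2\xi_1^2+w_2^2\xi_2^2)^{-3}.$$

Fourier inversion yields

$$|\partial_1^i\partial_2^jk_t|\lesssim w_1^{-1-i}w_2^{-1-j},\qquad i,j\in\{0,1\}. \tag{4.2}$$

*Step 3: pairing with the noise.* For $y\in2\mathcal B$, let $\Phi(y)$ be the integral of $nJ$ over the rectangle between the lower left corner of $2\mathcal B$ and $y$. By (a) and (c), $|\Phi|\lesssim\varepsilon L^2\sqrt{w_1w_2}$. By (4.2),

$$\|\partial_1\partial_2(k_t\chi/J)\|_{L^1}\lesssim L^2/(w_1w_2).$$

Integrating by parts once in each variable, we obtain

$$\Big|\int k_t\chi n\Big|=\Big|\int\Phi\,\partial_1\partial_2(k_t\chi/J)\Big|\lesssim\frac{\varepsilon L^4}{\sqrt{w_1w_2}}\lesssim\frac1L.\qquad∎$$

### 4.2 Geometry of the Filtered Labeling

Let $\mathcal V$ be the family of subsets of $Z$ at Hausdorff distance at most $4Ar_0$ from $V$. If $V$ is empty, let $\mathcal V=\{\emptyset\}$. This deterministic family has boundedly many members, each of bounded size. Lemma 4.3 will show that $\widehat V\in\mathcal V$ with high probability.

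For now, fix a member of $\mathcal V$ and use it in (3.2). Then

$$\varrho\asymp\min\{\rho,(r_0+d_V)/L\},\qquad|\nabla^k\varrho|\lesssim\varrho\,(L\varrho)^{-k}. \tag{4.3}$$

In particular, $\varrho,\ell,b,\sigma_t$ vary by factors $1+O(1/L)$ on $B(x,10\varrho(x))$. Moreover,

$$\ell\gtrsim\bar\varepsilon/L,\qquad\varepsilon^2\le\varepsilon^2/\varrho\le2\sigma_t\lesssim L^{-5}\varrho. \tag{4.4}$$

Where $d_V<r_0$ we have $\ell\lesssim\bar\varepsilon/L$. Elsewhere we have $\varrho\lesssim d_V/L$.

Define the filtered true labeling by $\bar\phi(x)=(K_{\varrho(x)}*e_{\mathfrak L})(x)$. Given a point $x_0$, we write $\varrho_0,\ell_0,b_0$ for the values of $\varrho,\ell,b$ there.

Call $x_0$ an *edge point* if $d_V(x_0)\ge r_0$ and $d_\Sigma(x_0)\le2\varrho_0$. By Definition 2.1, the ball $B(x_0,10\varrho_0)$ then contains exactly two labels $i,j$. We put

$$\psi=\bar\phi^i-\bar\phi^j.$$

Near $x_0$ we have $\bar\phi^i+\bar\phi^j=1$, and the other components of $\bar\phi$ vanish.

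**Lemma 4.2 (filtered edge).** *There is $\eta\in(0,1/3]$, depending only on $K$, such that every edge point $x_0$ satisfies:*

- *(i) $|\nabla^k\psi|\lesssim\varrho_0^{-k}$ on $B(x_0,4\varrho_0)$;*
- *(ii) $\varrho_0|\psi|\lesssim\varepsilon^2/\varrho_0$ on $\Sigma\cap B(x_0,4\varrho_0)$;*
- *(iii) $d_\Sigma\lesssim\varrho_0|\psi|+\varepsilon^2/\varrho_0$ on $B(x_0,\varrho_0)$;*
- *(iv) if $|\psi(x_0)|\le\eta$, then $\varrho_0|\nabla\psi(x_0)|\ge\eta$.*

*Proof.* By (4.3), the $k$-th derivatives in $x$ of the kernel $K_{\varrho(x)}(x-x')$ are $O(\varrho_0^{-2-k})$. This proves (i).

For (ii), let $z\in\Sigma$ and use the coordinates of Definition 2.1 at $z$. With $\varrho=\varrho(z)$, and up to sign,

$$\psi(z)=\int K(x)\operatorname{sgn}\big(\varrho x_2-f(\varrho x_1)\big)\,dx.$$

This vanishes if $s=\infty$. Otherwise, replace $f$ by its Taylor polynomial $f_0$ of degree $\lceil s\rceil-1$, which changes the integral by $O(\varrho^{s-1})$. Since $K$ is radial, the new integral equals $\int K(x)\Theta(\varrho|x|)\,dx$, where

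$$\Theta(a)=\frac1{2\pi}\int_0^{2\pi}\operatorname{sgn}\big(\sin\theta-a^{-1}f_0(a\cos\theta)\big)\,d\theta.$$

The function $a^{-1}f_0(a\cos\theta)$ is a polynomial in $a$ and $\cos\theta$ that vanishes at $a=0$. By the implicit function theorem, the two sign changes depend smoothly on $a$. Thus $\Theta$ is smooth near zero, with uniform bounds, and $\Theta(0)=0$.

Taylor expansion and (3.1) give $|\psi(z)|\lesssim\varrho^{s-1}$. Finally, $\varrho^{s+1}\le\varepsilon^2$ by (4.1), which proves (ii).

For (iii) and (iv), choose $\theta_0$ and $\eta$ such that $P'\ge2\eta$ on $[-\theta_0,\theta_0]$ and $|P|\ge3\eta$ outside this interval. Given $x\in B(x_0,\varrho_0)$, use the coordinates at a nearest point $z\in\Sigma$. Then $x=(0,\pm d_\Sigma(x))$.

In $B(z,5\varrho_0)$, the labeling differs from the elementary labeling given by the tangent line on an area $O(\varrho_0^{1+\min\{s,2\}})$. Together with (4.3), this gives, up to sign,

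$$\psi(0,\varrho_0\theta)=P(\theta)+o(1)\qquad\text{in }C^1([-3,3]),$$

uniformly as $\varepsilon\to0$. So this function has derivative of constant sign and size at least $\eta$ for $|\theta|\le\theta_0$. It has absolute value at least $2\eta$ for $|\theta|\ge\theta_0$. These facts and (ii) prove (iii) and (iv). ∎

We now choose local coordinates. Fix a square grid $X\subset M$ of mesh between $\varepsilon/2$ and $\varepsilon$. For $x_0\in X$, put

$$r=\varrho_0/L^3.$$

Call $x_0$ a *wall point* if it is an edge point and $|\psi(x_0)|\le\eta$. At a wall point, use the chart

$$y_1=\langle\mathbf t,x-x_0\rangle,\qquad y_2=\frac{\psi(x)-\psi(x_0)}{|\nabla\psi(x_0)|}, \tag{4.5}$$

where $\mathbf t$ is a unit vector orthogonal to $\nabla\psi(x_0)$. At every other point of $X$, use $y=x-x_0$.

By Lemma 4.2, each chart maps a neighborhood of $x_0$ inside $B(x_0,4r)$ diffeomorphically onto $B(0,3r)$. Its differential at $x_0$ is orthogonal, and $|\nabla^kx(y)|\lesssim\varrho_0^{1-k}$ for $k\ge1$. For each member of $\mathcal V$, these charts are deterministic.

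**Lemma 4.3 (good event).** *With probability at least $1-e^{-L^2/(2A)}$, the following hold.*

- *(i) $\|N\|_\infty\le\varepsilon^{-5}$.*
- *(ii) $|\int_EN|\le2\varepsilon L(|E|^{1/2}+\varepsilon L)$ whenever $E$ is an axis-parallel rectangle in $M$, or is the preimage of an axis-parallel rectangle under one of the above charts, for any member of $\mathcal V$.*
- *(iii) $\widehat V\in\mathcal V$.*

*Proof.* There are $O(\varepsilon^{-38})$ sets in (ii) whose rectangles have corners in $\varepsilon^9\mathbb Z^2$. Apply (2.4) and a union bound to these. Every other set in (ii) contains one of them, or the empty set, up to an area $O(\varepsilon^9)$. This proves (i) and (ii) with the stated probability.

On this event, integration by parts in both variables gives

$$|G_{\bar\varepsilon}*N|\lesssim\varepsilon L/\bar\varepsilon=L^{-4}.$$

The pilot labeling is therefore correct where $d_\Sigma>2\bar\varepsilon$. By (2.3), it is wrong on an area $O(L^{-6}r_0^2)$ in each ball of radius $r_0$.

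If $d_V(z)\ge4Ar_0$, then $\mathfrak L$ differs from an elementary labeling of $B(z,r_0)$ on an area $O(r_0^{1+\min\{s,2\}})=o(r_0^2/L)$. Hence $z\notin\widehat V$.

Conversely, each vertex $z'$ has a point $z\in Z$ with $B(z',r_0/2)\subset B(z,r_0)$. Condition 3 of Definition 2.1 gives a discrepancy of at least $r_0^2/(4A)$ in this ball, so $z\in\widehat V$. ∎

For the rest of Section 4 we work on this event, with the charts belonging to $\widehat V$.

### 4.3 Normal Form of the Metric

Put $U_t=\{x:d_\Sigma(x)\ge L^2\sigma_t(x)\}$. Consider the hypothesis

$$\operatorname{mar}(\bar u_\tau(x),x)\ge\frac1{2A}\qquad\text{for all }\tau<t\text{ and }x\in U_\tau. \tag{H$_t$}$$

For $x_0\in X$, define

$$\kappa=\frac{\varrho_0|\nabla\psi(x_0)|}{2b_0\cosh(\lambda\psi(x_0)/2)}$$

if $x_0$ is a wall point, and $\kappa=0$ otherwise. In either case $\kappa\lesssim1/b_0$. Set

$$\gamma_1=\ell_0,\qquad\gamma_2(\tau)=(\ell_0^{-2}+\tau\kappa^2)^{-1/2}. \tag{4.6}$$

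**Lemma 4.4 (normal form).** *Assume (H$_t$) with $t>0$. For $\tau\le t$, in the chart at $x_0$,*

$$\Delta_{h_\tau}=a^{\mu\nu}D_\mu D_\nu+\beta^\mu D_\mu,\qquad\|a-I\|_{9,r}+\|\beta\|_{9,r}\lesssim1/L\quad\text{on }B(0,3r),$$

*where $D_\mu=\gamma_\mu(\tau)\partial_\mu$.*

*Proof.* By continuity, it suffices to treat $\tau<t$. Write $\|\cdot\|_*=\|\cdot\|_{10,r}$ and regard tensors as matrices in the chart. Put $\Gamma=\operatorname{diag}(\gamma_1,\gamma_2)$ and $\tilde h=\Gamma h_\tau\Gamma$. Since $\Gamma$ is constant in space,

$$\Delta_{h_\tau}=|\tilde h|^{-1/2}D_\mu\big(|\tilde h|^{1/2}\tilde h^{\mu\nu}D_\nu\big).$$

As $\gamma_\mu\le\ell_0\le r$, it is enough to prove $\|\tilde h-I\|_*\lesssim1/L$.

By (4.3) and the chart bounds, the first term in (3.5) satisfies

$$\big\|\Gamma(\ell^{-2}\delta)\Gamma-\operatorname{diag}(1,\gamma_2^2/\ell_0^2)\big\|_*\lesssim1/L. \tag{4.7}$$

Since $Q$ is bounded, $|\nabla^k\phi|\lesssim\varrho_0^{-k}$. Moreover, $\lambda r/\varrho_0=1/L$, and $\log\mathrm{sm}$ has bounded derivatives. Hence $\|R^i\|_*\lesssim R^i(x_0)$, and

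$$\|\Gamma T_{ij}\Gamma\|_*\lesssim(\ell_0/\bar\varepsilon)^4R^i(x_0)R^j(x_0). \tag{4.8}$$

*Case 1: $d_V(x_0)<r_0$.* Here $\kappa=0$ and $\ell_0\lesssim\bar\varepsilon/L$. The claim follows from (4.7) and (4.8), without using (H$_t$).

For the other two cases, write $\sigma=\sigma_\tau(x_0)$. By (H$_t$), we have $|Q_\tau-e_{\mathfrak L}|\lesssim e^{-\lambda/(2A)}$ on $U_\tau$. By (2.3), the rest of $B(x_0,2\varrho_0)$ has area $O(L^2\sigma\varrho_0)$. Consequently, on the chart,

$$|\nabla^k(\phi-\bar\phi)|\lesssim L^2\sigma\varrho_0^{-1-k}\lesssim L^{-3}\varrho_0^{-k}. \tag{4.9}$$

*Case 2: $d_V(x_0)\ge r_0$ and $x_0$ is not a wall point.* Either $\bar\phi(x_0)$ is one of the vectors $e_i$, or $x_0$ is an edge point with $|\psi(x_0)|>\eta$. In both situations, one component of $\bar\phi(x_0)$ exceeds all others by at least $\eta$.

By (4.9), $R^i(x_0)R^j(x_0)\le e^{-\lambda\eta/2}$ for all $i\ne j$. Thus (4.8) is smaller than any power of $\varepsilon$. Since $\kappa=0$, the claim follows from (4.7).

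*Case 3: $x_0$ is a wall point with labels $i,j$.* Every other label $l$ has $R^l(x_0)\le e^{-\lambda/3}$. By (4.8), all terms in the sum (3.5) except $T_{ij}$ are negligible. Write

$$\tilde\psi=\phi^i-\phi^j=\psi(x_0)+|\nabla\psi(x_0)|\,(y_2+\omega).$$

By (4.9) and Lemma 4.2,

$$\|\mathrm d\omega\|_*\lesssim L^2\sigma/\varrho_0,\qquad\|\lambda(\tilde\psi-\psi(x_0))\|_*\lesssim\lambda(r+L^2\sigma)/\varrho_0\lesssim1/L.$$

We have the identity

$$R^iR^j=\frac{(R^i+R^j)^2}{4\cosh^2(\lambda\tilde\psi/2)},$$

and $\log\cosh$ has bounded derivatives. It follows that

$$T_{ij}=\tau\kappa^2(1+\varsigma)(\mathrm dy_2+\mathrm d\omega)^2,\qquad\|\varsigma\|_*\lesssim1/L.$$

The error in the direction is small after rescaling. Indeed, by (3.6),

$$\|\sqrt\tau\,\kappa\,\Gamma\,\mathrm d\omega\|_*\lesssim\frac{L^2\sqrt\tau\,\ell_0\sigma}{b_0\varrho_0}\le\frac{L^2\bar\varepsilon^2}{b_0\varrho_0}=L^{-4}. \tag{4.10}$$

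Since $\tau\kappa^2\gamma_2^2\le1$, we obtain

$$\|\Gamma T_{ij}\Gamma-\operatorname{diag}(0,\tau\kappa^2\gamma_2^2)\|_*\lesssim1/L.$$

Add (4.7) and use $\gamma_2^2/\ell_0^2+\tau\kappa^2\gamma_2^2=1$. ∎

Estimate (4.10) is the rigorous form of the balance described in Section 1.1.

### 4.4 Propagation of the Margin

**Proposition 4.5 (improvement of the margin).** *Assume (H$_t$) and let $x\in U_t$. Then*

$$\operatorname{mar}(\bar u_t(x),x)\ge1/A-C/L.$$

*If $t=1$ and $\ell(x)\gtrsim\bar\varepsilon$, the same bound holds with $u_1(x)$ in place of $\bar u_1(x)$.*

*Proof.* Let $x_0\in X$ be nearest to $x$, and put $\sigma=\sigma_t(x)$. We apply Lemma 4.1 in the chart at $x_0$, translated so that $x$ is the origin, with $\gamma_\mu$ from (4.6). Note that $|x-x_0|\le\varepsilon\ll r$.

By (4.4) and (3.6),

$$w_\mu\le\bar\varepsilon+\ell_0\lesssim r/L^2,\qquad w_1w_2\ge\sigma\sqrt{\sigma^2+t\ell_0^2}\gtrsim\bar\varepsilon^2.$$

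So (a) holds. Lemma 4.4 gives (b); for $t=0$ no equation is involved.

We claim that $d_\Sigma>\varepsilon^2$ on the preimage of $\mathcal B$. There are three cases.

- Suppose $d_V(x_0)<r_0$. Then $\sigma\asymp\bar\varepsilon$ and $w_\mu\lesssim\sigma$. The box has diameter $O(L\sigma)$, whereas $d_\Sigma(x)\ge L^2\sigma$.

- Suppose $d_V(x_0)\ge r_0$, and either $x_0$ is not an edge point or $|\psi(x_0)|\ge1/\lambda$. Note that $\varepsilon^2/\varrho_0^2\lesssim L^{-20}$. Lemma 4.2(i) and (ii) then give $d_\Sigma(x_0)\gtrsim\varrho_0/\lambda=Lr$. This proves the claim on the whole chart.

- In the remaining case, $x_0$ is a wall point with $|\psi(x_0)|<1/\lambda$, so $\kappa\asymp1/b_0$. By (3.6),
$$\int_0^t\gamma_2^2\le\min\{\ell_0^2,\ \kappa^{-2}\log(1+\ell_0^2\kappa^2)\}\lesssim L\sigma^2.$$
Therefore $\varrho_0|\psi-\psi(x)|\lesssim L^{3/2}\sigma$ on the box. Lemma 4.2(iii) and (4.4) give $\varrho_0|\psi(x)|\gtrsim L^2\sigma$. Hence $\varrho_0|\psi|\gtrsim L^2\sigma$ throughout the box. In contrast, Lemma 4.2(i) and (ii) give $\varrho_0|\psi|\lesssim\sigma$ wherever $d_\Sigma\le\varepsilon^2$. The claim follows.

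Thus $\mathfrak L$ equals a single label $i$ on the box, and $F^i-F^j\ge1/A$ there for every $j\ne i$. Take

$$g=u^i-u^j,\qquad n=N^i-N^j,\qquad J=|\det(\partial x/\partial y)|,\qquad k_0(y)=G_\sigma(x(y)-x)J(y).$$

Lemma 4.3 gives (c), the chart bounds give (d), and Proposition 3.3 gives $|g|\le\varepsilon^{-6}$. Lemma 4.1 now proves the first assertion.

For the second assertion, repeat the argument with any $\sigma'\in(0,\sigma)$ in place of $\sigma$ in $k_0$ and $w_\mu$. The box only shrinks. Since $\ell_0\gtrsim\bar\varepsilon$, we have $b_0\lesssim\ell_0$, and hence $\gamma_2\gtrsim b_0$ on $[0,1]$. Therefore

$$w_1w_2\gtrsim\ell_0b_0=\bar\varepsilon^2,$$

independently of $\sigma'$. Let $\sigma'\to0$. ∎

**Theorem 4.6 (recovery at the minimax rate up to logarithms).** *Let $s\in(1,\bar s]\cup\{\infty\}$ and $\mathfrak L\in\mathcal L_s(A)$. Let the input be admissible at a sufficiently small noise level $\varepsilon$, and let $\rho$ satisfy (4.1). With probability at least $1-e^{-L^2/(2A)}$, the flow of Definition 3.2 satisfies*

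$$\operatorname{mar}(u_1(x),x)\ge\frac1{2A}\qquad\text{whenever}\qquad d_\Sigma(x)\ge L^{25}\varepsilon^2\Big(\frac1\rho+\frac1{d_V(x)}\Big). \tag{4.11}$$

*Its risk is at most $CL^{25}\varepsilon^2/\rho$. In particular, for $\rho=\min\{1/L,\varepsilon^{2/(s+1)}\}$,*

$$\mathbb E\,|\{\widehat{\mathfrak L}\ne\mathfrak L\}|\le CL^{26}\varepsilon^{2s/(s+1)}.$$

*Proof.* Work on the event of Lemma 4.3. The set of pairs $(x,t)$ with $x\in U_t$ is compact, and $\operatorname{mar}(\bar u_t(x),x)$ is continuous on it.

Suppose that this margin is at most $1/(2A)$ somewhere, and choose such a pair with minimal $t$. Then (H$_t$) holds, and Proposition 4.5 gives a contradiction. Hence (H$_1$) holds.

Let $x$ satisfy the distance condition in (4.11). Since $V\subset\Sigma$, we have $d_V(x)\ge L^{25/2}\varepsilon=L^{3/2}r_0$. By (4.1) and (4.3), $\varrho(x)\gtrsim r_0$, that is, $\ell(x)\gtrsim\bar\varepsilon$. Furthermore,

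$$L^2\sigma_1(x)\le L^2b(x)=\frac{L^{18}\varepsilon^2}{\varrho(x)}\lesssim L^{19}\varepsilon^2\Big(\frac1\rho+\frac1{d_V(x)}\Big).$$

Thus $x\in U_1$, and the second part of Proposition 4.5 proves (4.11).

To bound the risk, put $w=L^{25}\varepsilon^2$. By (2.3), the set $\{d_\Sigma<2w/\rho\}$ has area $O(w/\rho)$. The set $\{d_\Sigma<2w/d_V\}$ has area $O(w)$ in each dyadic shell $\{2^{-k-1}<d_V\le2^{-k}\}$, again by (2.3). Only $O(L)$ shells lie outside $\{d_V\le\varepsilon\}$, and the latter set has area $O(\varepsilon^2)$.

Since $L\le1/\rho$, the total area is $O(w/\rho)$. The complement of the good event contributes at most $e^{-L^2/(2A)}$. ∎

**Remark 4.7 (role of the mass).** The output labeling does not depend on $m$. The entropic term does the rounding: if $m^2\ge2\log L$, then (4.11) gives $|\mathfrak S_1(x)-e_{\mathfrak L(x)}|\lesssim e^{-L^2/(2A)}$ at the same points.

## 5 Optimality and Comparison

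### 5.1 Learning the Scale

Suppose that a second admissible input $u_0'=F+N'$ is available, with $N'$ independent of $N$. Both models of Remark 2.3 provide such a pair at noise level $\sqrt2\,\varepsilon$. For samples, split the sample. For white noise, add and subtract an independent white noise.

Run the flow from $u_0$ for every $\rho=2^{-k}/L\ge r_0$, $k\ge0$. Among the outputs $\widehat{\mathfrak L}_\rho$, select one that maximizes

$$\int_M(u_0')^{\widehat{\mathfrak L}_\rho(x)}(x)\,dx.$$

**Corollary 5.1 (adaptivity).** *For every $s\in(1,\bar s]\cup\{\infty\}$ and every $A$, the selected labeling has risk at most $CL^{26}\varepsilon^{2s/(s+1)}$ on $\mathcal L_s(A)$ for small $\varepsilon$. The procedure uses neither $s$ nor $A$.*

*Proof.* Let $\mathcal D_\rho$ be the mislabeled area of $\widehat{\mathfrak L}_\rho$, and let $\mathcal T_\rho$ be its score minus the score of $\mathfrak L$. By Definition 2.2 and (2.3), the contribution of $F$ to $\mathcal T_\rho$ lies between $-2A\mathcal D_\rho$ and $-\mathcal D_\rho/A+C\varepsilon^2$.

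The contribution of $N'$ is a sum of integrals over the sets $\{\mathfrak L=i,\ \widehat{\mathfrak L}_\rho=j\}$ with $i\ne j$. These sets are independent of $N'$. Outside an event of probability $O(Le^{-L^2/A})$, this contribution is bounded in absolute value, for all $\rho$, by

$$C\varepsilon L(\mathcal D_\rho^{1/2}+\varepsilon L)\le\mathcal D_\rho/(2A)+C\varepsilon^2L^2.$$

The selected scale $\hat\rho$ therefore satisfies

$$\mathcal D_{\hat\rho}\lesssim\min_\rho\mathcal D_\rho+\varepsilon^2L^2.$$

One of the candidate scales satisfies (4.1) and is within a factor two of its upper bound. Apply Theorem 4.6 to it. ∎

### 5.2 Comparison to Arbitrary Estimators

The next bound is classical [KT93]. We recall the argument to check that it applies to our classes.

**Proposition 5.2 (minimax lower bound).** *In the white noise model, for $s\in(1,\infty]$ and sufficiently large $A$, every estimator has worst-case risk $\gtrsim\varepsilon^{2s/(s+1)}$ on $\mathcal L_s(A)$.*

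*Proof.* Start from a two-label stripe with straight edges. For finite $s$, put $\rho=\varepsilon^{2/(s+1)}$. Perturb one edge by any subset of $k=\lfloor1/\rho\rfloor$ disjoint smooth bumps, each of width $\rho$ and of height a small multiple of $\rho^s$. For $s=\infty$, take $k=1$ and shift the edge by a small multiple of $\varepsilon^2$.

All these labelings lie in $\mathcal L_s(A)$. Each perturbation changes an area that is a small multiple of $\varepsilon^2$, so it changes the law of the data by at most $1/2$ in total variation.

Under this condition, Assouad's lemma [Tsy09, Theorem 2.12] states that every estimator misjudges at least $k/4$ of the perturbations in expectation, for some member of the family. Decide each perturbation by a majority vote over its area. Every wrong decision then costs an area $\gtrsim\varepsilon^2$. ∎

### 5.3 Comparison to Data-Independent Metrics

**Theorem 5.3 (data-independent metrics are suboptimal).** *Consider the white noise model and the flow (2.2) with any deterministic smooth family of metrics $h_t$, which may depend on $\varepsilon$. Let the output at $x$ be any measurable function of $x$ and $\mathfrak S_1(x)$. For sufficiently large $A$, the worst-case risk is $\gtrsim\varepsilon/\sqrt L$ on $\mathcal L_\infty(A)$. For finite $s$, the same bound holds on the vertex-free members of $\mathcal L_s(A)$.*

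*Proof.* The flow is now linear. Thus

$$u_1(x)=\int k_x\,(e_{\mathfrak L}+\varepsilon\dot W)$$

for a deterministic kernel $k_x\in L^2(M)$ with integral one.

For small $w$, choose two labelings with values in $\{1,2\}$ that differ exactly on a set $D$. We require that $D$ lie in a rectangle with sides $1/8$ and $w$, that $|D|\gtrsim w$, and that each labeling be constant on $D$. In the polygonal class, take a square of side $1/8$ and move one side by $w$. In the vertex-free class, take a small smooth shape with a flat side and add a smooth bump of height $w$ to that side.

Under the two labelings, $u_1(x)$ is Gaussian with covariance $\varepsilon^2\|k_x\|_{L^2}^2I$. The means differ by $\pm(e_1-e_2)\int_Dk_x$. For $x\in D$, the two error probabilities therefore sum to at least

$$1-\frac{\int_D|k_x|}{\varepsilon\|k_x\|_{L^2}}. \tag{5.1}$$

Now rotate and translate the pair of shapes uniformly at random. Then $\mathbb P(x\in D)=|D|$. Two points can both lie in $D$ only if their difference has a component of size at most $w$ across the rectangle. Hence

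$$\mathbb P(x\in D,\ x'\in D)\le|D|\min\{1,\ w/\operatorname{dist}(x,x')\}.$$

As a function of $x'$, the right side has $L^2$ norm at most $C|D|\,w\sqrt{\log(1/w)}$.

Integrate (5.1) over $x\in D$, average over the motion, and apply the Cauchy–Schwarz inequality in $x'$. The average sum of the two risks is at least

$$|D|\Big(1-\frac{Cw\sqrt{\log(1/w)}}{\varepsilon}\Big).$$

Choose $w$ to be a small multiple of $\varepsilon/\sqrt L$. ∎

**Remark 5.4 (source of the gain).** For a vertex-free labeling, Lemma 4.3 gives $\widehat V=\emptyset$ with high probability. The data then enter (3.4) only through the evolving state. On this class, the feedback from state to metric improves the exponent from at most $1$ to $2s/(s+1)$.

## 6 Conclusion

### 6.1 Summary

**Accuracy.** For planar labelings with $C^s$ edges and nondegenerate vertices, and for inputs with a fixed margin, an $\alpha=1$ sigma flow attains the minimax exponent for every $s>1$. For polygonal labelings it attains the parametric exponent. The equation is of second order and obeys the maximum principle, yet its accuracy does not saturate at $s=2$.

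**Parametrization.** The metric needs two isotropic filters, two softmax maps and a scale field. The number of filters does not grow as the noise decreases. The scale can be selected by sample splitting.

### 6.2 Further Work

Several questions remain open.

- The logarithmic factor should be reduced, and a discretization should be analyzed.
- The values $\alpha\ne1$ are not treated.
- Degenerate vertices are excluded. Their nondegeneracy is used only to detect them in Lemma 4.3, so a finer rule for choosing $\varrho$ may remove this restriction.
- The balance in (4.10) is specific to two dimensions, and volumetric data require another argument.

## A Appendix – Glossary of Symbols

| Symbol | Meaning |
|---|---|
| $\mathfrak L,\ \Sigma,\ V$ | true labeling, its edges and its vertices |
| $\varepsilon,\ L$ | noise level and $\log(1/\varepsilon)$ |
| $\bar\varepsilon,\ r_0$ | pilot scale and vertex detection scale |
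| $G,\ \sigma_t$ | first filter and its width |
| $K,\ \varrho,\ \rho$ | second filter, its width, and the upper bound on that width |
| $\ell,\ b$ | diffusion lengths along and across an edge |
| $\lambda$ | softmax gain |
| $\phi,\ \bar\phi$ | filtered state and filtered true labeling |
| $\psi$ | difference of two components of $\bar\phi$ near an edge |
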